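# Data-driven distributionally robust MPC with a universal ambiguity radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider predictive control of a fully observed linear system whose dynamics and disturbance distribution are both learned from one dataset of size $N$. Existing ambiguity radii for this problem require bounds on the model error and on the disturbance tails. We show that polyhedral chance constraints require neither. The disturbances are i.i.d. and otherwise arbitrary, and the experiment may be adaptive. Under an excitation condition that is checked on the data, we construct a model that predicts the probability of every halfspace, at every initial state and input sequence, within an explicit radius. The radius is computed from the recorded regressors and does not involve the disturbance law. For well-spread experiments it is of order $N^{-1/2}$ up to logarithms, and for $K$ joint constraints it is multiplied by $K$. For preplanned experiments, single halfspaces and decisions with at least the leverage of the data, it is minimax optimal up to a factor $O(\sqrt{\log N})$. With one-step data, the guarantee extends to all affine feedback policies and to a recursively feasible MPC over a finite mission. The numerical constants are explicit but large.

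## I. Introduction

Stochastic Model Predictive Control (MPC) needs the probability that a planned trajectory violates its constraints. When the dynamics are known, past disturbances can be reconstructed exactly. Sampling methods then certify this probability for every disturbance distribution [2], [3]. When the dynamics are estimated, only residuals are available, and this distribution-free property is lost.

Micheli, Summers and Lygeros [1], building on [4], [5], address this with a Wasserstein ball around the residual-based predictions. Its radius grows with the distance between the decision and the data. Their guarantee assumes a known bound on the model error and light tails with known constants, and it decays as $N^{-1/(nT)}$ for $n$ states and horizon $T$. In their experiments the radius is tuned by a leave-one-out heuristic, and closed-loop guarantees are left open. The later designs [6], [7] also assume a model error bound together with a tail or moment bound, and [8] assumes sub-Gaussian disturbances.

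Finite-sample confidence regions for the parameters exist under weak assumptions, for example through sign-perturbed sums [9] or quantile regression [10]. A small parameter error does not imply a small error in probability, however, because the disturbance may concentrate at a still finer scale.

The closest statistical results adapt the parameter error to the noise. Reference [11] treats noise with a concentrated component. References [12], [13] treat symmetric log-concave noise and its mixtures, and we take from them the idea of detecting shifts through square roots of tail counts. To our knowledge, no earlier result bounds the error of the predicted probabilities uniformly over all noise laws and decisions.

In this work we prove such a bound. It rests on a dichotomy: *either the current model error is too small to change any halfspace probability appreciably, or the residuals contain a cluster from which the error can be halved.* We obtain:

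- a decision-dependent radius that is valid for all dynamics and all i.i.d. disturbance laws, whenever the data pass an excitation test (Theorem 7);
- a safe reformulation, convex for individual chance constraints, whose conservatism is bounded by that radius (Theorem 8);
- a nearly matching lower bound for every preplanned experiment (Theorem 9);
- finite-horizon closed-loop guarantees from one-step data, with no stability assumption (Theorems 11 and 12).

These results concern probabilities and quantiles. Without tail information, no finite bound on an expectation, a Conditional Value-at-Risk (CVaR) or a Wasserstein distance can be certified [14]. The constants are not optimized, so the theorems settle rates rather than practical sample sizes.

*Outline:* Section II sets up the problem. Section III proves the finite-sample guarantees and the lower bound. Section IV treats the closed loop, Section V gives an example, and Section VI concludes.

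*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|v\|_G^2=v^\top Gv$, and $\delta_x$ is the Dirac distribution. The indicator vector of $S\subseteq\{1,\dots,N\}$ is $\mathbf 1_S$. The logistic function is $\psi(x)=1/(1+\exp(-x))$.

## II. Problem formulation

Consider $x_{t+1}=\bar Ax_t+\bar Bu_t+w_t$, with measured state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$ and i.i.d. disturbances. Stacking $T$ steps gives

$$y=\bar Lz+\xi ,\tag{1}$$

where $z=(x_0,u_0,\dots,u_{T-1})\in\mathbb R^p$ and $y=(x_1,\dots,x_T)\in\mathbb R^q$. Both $\bar L$ and the law $\mathbb P_\xi$ are unknown. We allow any $q\times p$ matrix $\bar L$, and write $\mathbb P_{y|z}$ for the law of $\bar Lz+\xi$.

At each time the controller would like to solve

$$\min_{z\in\mathcal Z}J(z)\quad\text{s.t.}\quad V(z):=\mathbb P_{y|z}\Big\{\max_{k\le K}\big(d_k^\top y+f_k(z)\big)>0\Big\}\le\beta .\tag{2}$$

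Here $\beta\in(0,1)$, the functions $J,f_k$ are convex, and the convex set $\mathcal Z$ fixes the measured initial state. A quantile of a convex piecewise affine cost can be handled as a further constraint of this form, with an epigraph variable.

### A. The sample average approximation

We observe $N$ pairs with $y^i=\bar Lz^i+\xi^i$. The following is our only statistical assumption.

**Assumption 1.** There is a filtration $(\mathcal F_i)$ such that $z^i$ is $\mathcal F_{i-1}$-measurable, and $\xi^i$ is $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$ and distributed as $\mathbb P_\xi$.

This covers independent rollouts. It also covers consecutive blocks of one trajectory, if the inputs of each block are planned from the past. For $T=1$ it covers one trajectory under any causal feedback.

Given a model $\hat L$, we use the residual-based predictions of [1]:

$$\hat{\mathbb P}(z):=\frac1N\sum_{i=1}^N\delta_{y^i+\hat L(z-z^i)} .$$

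The sample average approximation substitutes $\hat{\mathbb P}(z)$ for $\mathbb P_{y|z}$ in (2).

### B. The distributionally robust formulation

We instead impose the constraint over a ball around $\hat{\mathbb P}(z)$ in the following metric.

**Definition 2.** Let $\mathcal H_K$ be the family of unions of $K$ open halfspaces of $\mathbb R^q$. Set

$$\operatorname{dist}(\mathbb Q_1,\mathbb Q_2):=\sup_{K\ge1}\ \sup_{E\in\mathcal H_K}\frac1K\left|\sqrt{\mathbb Q_1(E)}-\sqrt{\mathbb Q_2(E)}\right| .$$

At distance $\varepsilon$, a halfspace of probability $\beta$ is predicted within $2\varepsilon\sqrt\beta+\varepsilon^2$. Rare events are therefore predicted more accurately than common ones.

Let $Z$ be the matrix with rows $(1,z^{i\top})$, let $G=Z^\top Z$, and let $\bar z$ be the mean of the $z^i$. Put $\Gamma=\sum_i(z^i-\bar z)(z^i-\bar z)^\top$. When $G\succ0$, define

$$\ell(z):=\|z-\bar z\|_{\Gamma^{-1}},\qquad \mu:=\frac1N\Big\lceil 1+N\max_i\ell(z^i)^2\Big\rceil .$$

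The leverage of $z$ is $1/N+\ell(z)^2$. Thus $\mu$ is the largest leverage in the data, rounded up to a value in $\{1/N,\dots,1\}$, and

$$\|a\|_\infty\le\sqrt\mu\,\|a\|\quad\text{for all }a\in\operatorname{range}Z .\tag{3}$$

Fix a matrix $G_0\succ0$ before the experiment. Let $\kappa$ be the least positive integer with $G_0/\kappa\preceq G\preceq\kappa G_0$. For a preplanned experiment, take $G_0=G$ and $\kappa=1$. For a confidence parameter $\alpha\in(0,1)$, set

$$D:=(p+3)\log(17\kappa)+(2q+3)\log(2N+1)+\log(1/\alpha),$$

$$M:=\lceil10^5DN\mu\rceil,\qquad \gamma:=\sqrt{M/N},\qquad \varepsilon(z):=\gamma\left(5+\frac{2\ell(z)}{\sqrt\mu}\right).\tag{4}$$

We call the data *informative* if $G\succ0$ and $\gamma\le1/5$. This is checked on the regressors. It requires $N\ge2.5\cdot10^6(p+1)D$.

The radius $\varepsilon(z)$ is of order $\sqrt D\,(\sqrt\mu+\ell(z))$. For a balanced orthogonal design with entries $\pm1$, this is of order $\sqrt{D(p+\|z\|^2)/N}$.

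## III. Main results: finite-sample guarantees

For each direction $d\in\mathbb R^q$, Algorithm 1 estimates $\bar L^\top d$. Its update is a smoothed quantile regression [15], with the level and bandwidth read from the residuals.

> **Algorithm 1** (input: the data and $d$). Write $e_i=d^\top y^i-\theta^\top z^i$ for the current $\theta$.
>
> 1. Let $\theta$ be the slope of the least-squares fit, with intercept, of $d^\top y^i$ on $z^i$. Set $r=\max_ie_i-\min_ie_i$.
> 2. Sort the $e_i$ in decreasing and in increasing order. Return $(\theta,r)$ if $r=0$, or if in both orders the residuals of ranks $M,4M,9M,\dots$ are more than $r$ apart.
> 3. Otherwise choose an order and $j\ge1$ for which the residuals of ranks $j^2M$ and $(j+1)^2M$ are at most $r$ apart. Let $c$ be their midpoint and $\tau=\frac1N\sum_i\psi((e_i-c)/r)$.
> 4. Minimize $\sum_i[\log(1+\exp x_i)-\tau x_i]$ over $(\theta',c')$, where $x_i=(d^\top y^i-\theta'^\top z^i-c')/r$. Set $\theta=\theta'$, halve $r$, and go to step 2.

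The objective in step 4 is strictly convex and coercive. If the loop never ends, the output is $(\lim\theta,0)$; Lemma 4 shows that the limit exists on the event we use.

Denote the output by $(\theta_d,r_d)$ and its residuals by $e_i(d)$. Define the convex set of models

$$\mathcal L:=\big\{L:\ \sqrt\mu\,\|L^\top d-\theta_d\|_\Gamma\le r_d\ \text{ for all }d\big\}.$$

We first show that samples selected by their disturbance values look like a random subset of the design. Call $S$ a *slab set* if $S=\{i:d^\top\xi^i\in I\}$ for some $d$ and some interval $I$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}Z$, let $\Pi_0=\Pi-\mathbf 1\mathbf 1^\top/N$, and put $\nu=\sqrt{D\mu}$. Note that $\nu\le\gamma/316$.

**Lemma 3.** Under Assumption 1, the following holds with probability at least $1-\alpha/2$. If $G\succ0$, then every slab set $S$, with $\lambda=|S|/N$, satisfies

$$\sqrt\mu\,\|\Pi_0\mathbf 1_S\|\le3\nu\sqrt\lambda+15\nu^2,\tag{5}$$

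$$\sum_{i\in S}a_i^2\ge\Big(\frac\lambda2-48\nu^2\Big)\|a\|^2\quad\text{for all }a\in\operatorname{range}Z.\tag{6}$$

*Proof.* We combine sample compression [16] with a covering argument of the kind used in [17].

Consider a set $\{i:d^\top\xi^i>c\}$ that is neither empty nor full. The maximal-margin hyperplane separating it from its complement is determined by at most $q+1$ labelled points, by Carathéodory's theorem applied to the optimality conditions. The empty and full sets can be encoded by one labelled index.

Every slab set is a difference of two such sets. Hence it equals $\{i:\xi^i\in R\}$, where the region $R$ is determined by one of at most $(2N+1)^{2q+2}$ lists of labelled indices and by the values $\xi^j$ at the listed indices. Call the set of listed indices $I_0$, so that $|I_0|\le2q+2$.

Fix a list and candidate values of $\kappa$ and $\mu$. Put $\eta=\mathbb P_\xi(R)$ and $B_i=\mathbf 1\{\xi^i\in R\}$, and adjoin $(\xi^j)_{j\in I_0}$ to $\mathcal F_0$. For $i\notin I_0$, the variable $\xi^i$ remains independent of the past, because $(\xi^i,\dots,\xi^N)$ is i.i.d. and independent of $\mathcal F_{i-1}$.

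In the norm $\|\cdot\|_{G_0}$, cover the ball of radius $\sqrt\kappa$ by a net of mesh $1/(8\sqrt\kappa)$ with at most $(17\kappa)^{p+1}$ points. For a net point $v$, consider the two predictable sequences $b_i=\sqrt\mu\,(Zv)_i$ and $b_i=(Zv)_i^2$.

Freedman's inequality [18] states that, for martingale differences bounded by $b$, the probability that their sum exceeds $\sqrt{2\sigma^2D}+2bD/3$ in absolute value while their conditional variances sum to at most $\sigma^2$ is at most $2\exp(-D)$. Apply it with $b=3\mu/2$ and $\sigma^2=2\mu\eta$, replacing $b_i$ by zero when $|b_i|>3\mu/2$. Outside the exceptional event,

$$\max_i|b_i|\le\tfrac32\mu,\quad\sum_ib_i^2\le2\mu\quad\Longrightarrow\quad\Big|\sum_ib_i(B_i-\eta)\Big|\le2\nu\sqrt\eta+2\nu^2 .\tag{7}$$

Here the indices in $I_0$ contribute at most $3(q+1)\mu\le\nu^2$. A union bound over lists, net points, the two sequences, $\mu$ and $\kappa$ gives failure probability at most $\sum_\kappa2\alpha/(17\kappa)^2<\alpha/2$.

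Now take the realized $\kappa$ and $\mu$. Every vector of unit $G$-norm is within $G$-distance $1/8$ of a net point. That point has $G$-norm at most $9/8$, so by (3) it satisfies the premise of (7). Passing from the net to the sphere costs a factor $8/7$ for a linear form and $64/47$ for a quadratic form. Therefore

$$\sqrt\mu\,\|\Pi(\mathbf 1_S-\eta\mathbf 1)\|\le\zeta,\qquad\|\Pi(\operatorname{diag}\mathbf 1_S-\eta I)\Pi\|\le\zeta,\qquad\zeta:=3\nu\sqrt\eta+3\nu^2 .$$

Testing the second bound on $\mathbf 1$ gives $|\lambda-\eta|\le\zeta$. It follows that $\sqrt\eta\le\sqrt\lambda+4\nu$ and $\zeta\le3\nu\sqrt\lambda+15\nu^2$, which proves (5). Finally, $\eta-\zeta\ge\lambda-2\zeta\ge\lambda/2-48\nu^2$, which proves (6). ∎

The next lemma shows that a cluster of residuals always allows the error bound to be halved.

**Lemma 4.** On the event of Lemma 3, and for informative data, every iterate of Algorithm 1 for every $d$ satisfies

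$$\sqrt\mu\,\|\theta-\bar L^\top d\|_\Gamma\le r .\tag{8}$$

*Proof.* Put $\omega_i=d^\top\xi^i$. The residuals are $e=\omega+c_0\mathbf 1+a^0$, where $c_0$ is a scalar and $a^0_i=(\bar L^\top d-\theta)^\top(z^i-\bar z)$. Note that $\|a^0\|=\|\theta-\bar L^\top d\|_\Gamma$.

*Initialization.* For least squares, $a^0=-\Pi_0\omega$. Up to a constant vector, $\omega$ is the integral of the indicators of $\{i:\omega_i>s\}$ over $s$ between $\min\omega$ and $\max\omega$. By (5) and (3),

$$\sqrt\mu\,\|a^0\|\le(3\nu+15\nu^2)(\max\omega-\min\omega)\le\tfrac13\big(r+2\sqrt\mu\,\|a^0\|\big),$$

which gives (8).

*Update.* Assume (8), so that $\|a^0\|_\infty\le r$. We may suppose that step 3 uses the decreasing order. The other case follows by changing the signs of $d,\theta,c$ and replacing $\tau$ by $1-\tau$.

Choose $c^*$ so that the numbers $s_i=\psi(x_i^*)$, with $x_i^*=(\omega_i-c^*)/r$, have mean $\tau$. Monotonicity gives $|c^*-(c-c_0)|\le r$, and hence

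$$|x_i^*-(e_i-c)/r|\le2 .$$

Let $v_i=\psi'(x_i^*)=s_i(1-s_i)$, with mean $\bar v$. The $(2j+1)M$ residuals of ranks $j^2M+1,\dots,(j+1)^2M$ have $|x_i^*|\le5/2$. Since $\psi'(5/2)>0.07$,

$$\bar v\ge0.07(2j+1)\gamma^2 .$$

In particular, $\gamma^2\le5\bar v$ and $j\gamma\le7.2\,\bar v/\gamma$. Every residual of rank above $j^2M$ has $x_i^*\le5/2$, and so $s_i\le14v_i$. Thus

$$\sqrt\tau\le\sqrt{j^2\gamma^2+14\bar v}\le16\,\bar v/\gamma .$$

The superlevel sets of $s$ and of $v$ are slab sets. Integrate (5) over the levels of $s$ in $(0,1)$, using Jensen's inequality, and integrate (6) over the levels of $v$ in $(0,1/4)$. For all $a\in\operatorname{range}Z$, this gives

$$\sqrt\mu\,\|\Pi_0s\|\le3\nu\sqrt\tau+15\nu^2\le0.16\,\bar v,$$

$$\sum_iv_ia_i^2\ge(\bar v/2-12\nu^2)\|a\|^2\ge0.49\,\bar v\,\|a\|^2 .$$

At the minimizer in step 4, write $x=x^*+a$ with $a\in\operatorname{range}Z$. The optimality condition is $\Pi(\psi(x)-\tau\mathbf 1)=0$, so

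$$a^\top(\psi(x)-s)=-a^\top\Pi_0s\le0.16\,\bar v\,\|a\|/\sqrt\mu .$$

For a lower bound we use $|(\log\psi')'|\le1$, as in [19]. It implies

$$a_i(\psi(x_i)-s_i)\ge v_i|a_i|\big(1-\exp(-|a_i|)\big)\ge\frac{v_ia_i^2}{1+|a_i|}.$$

Put $\rho=\sqrt\mu\|a\|$, which bounds $\|a\|_\infty$. Summing over $i$ gives $\rho/(1+\rho)\le0.16/0.49<1/3$, so $\rho<1/2$. Since $\|\theta'-\bar L^\top d\|_\Gamma=r\|\Pi_0a\|$, inequality (8) holds with $r/2$. ∎

Step 3 is reached only if the corresponding order statistics of $\omega$ are at most $3r$ apart. The number of passes is therefore at most logarithmic in the ratio of the initial $r$ to the smallest such gap. It can be infinite only if more than $3M$ of the $\omega_i$ coincide, and then the iterates converge geometrically to $\bar L^\top d$.

We next show that the error remaining at termination has little effect on probabilities. Define the margin

$$h_d(z):=r_d\big(1+\ell(z)/\sqrt\mu\big).$$

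**Lemma 5.** Let $\chi(c)$ be the fraction of indices with $e_i(d)>c$. For all $c$ and $z$,

$$\sqrt{\chi(c-h_d(z))}-\sqrt{\chi(c+h_d(z))}\le\varepsilon(z)-\gamma .$$

The same holds for the residuals $-e_i(d)$.

*Proof.* The case $r_d=0$ is trivial. Otherwise, the residuals of ranks $M,4M,9M,\dots$ in decreasing order are more than $r_d$ apart. If exactly $k$ of them exceed $c$, then $k\gamma\le\sqrt{\chi(c)}<(k+1)\gamma$. An interval of length $2h_d(z)$ contains at most $2h_d(z)/r_d+1$ of them. The difference is therefore at most $(2h_d(z)/r_d+2)\gamma=\varepsilon(z)-\gamma$. The increasing order gives the second claim. ∎

It remains to compare $\mathbb P_\xi$ with the empirical law $\mathbb P_N$ of the true disturbances $\xi^i$.

**Lemma 6.** Under Assumption 1, the following holds with probability at least $1-\alpha/2$. If $G\succ0$, then for all $K$ and all $E\in\mathcal H_K$,

$$\left|\sqrt{\mathbb P_\xi(E)}-\sqrt{\mathbb P_N(E)}\right|\le\gamma\sqrt K .$$

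*Proof.* We use the relative Vapnik–Chervonenkis inequalities [20, Theorem 5.1]. For a class with shatter coefficient $\mathcal S$, each of the ratios $(\mathbb P_\xi-\mathbb P_N)/\sqrt{\mathbb P_\xi}$ and $(\mathbb P_N-\mathbb P_\xi)/\sqrt{\mathbb P_N}$ is, with probability at least $1-\alpha'$, uniformly at most

$$2\sqrt{\big(\log\mathcal S(2N)+\log(4/\alpha')\big)/N}.$$

For $\mathcal H_K$, Sauer's lemma gives $\mathcal S(2N)\le(2N+1)^{K(q+1)}$. Take $\alpha'=2^{-K-2}\alpha$ and a union bound over $K$. The displayed quantity is then at most $2\sqrt{KD/N}\le\gamma\sqrt K$, and it also bounds the difference of square roots. ∎

Let $\mathcal E$ be the intersection of the events of Lemmas 3 and 6. It has probability at least $1-\alpha$, and all our guarantees hold on this one event.

**Theorem 7 (universal radius).** Let Assumption 1 hold, with arbitrary $\bar L$ and $\mathbb P_\xi$. On $\mathcal E$, if the data are informative, then $\bar L\in\mathcal L$, and every $\hat L\in\mathcal L$ satisfies

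$$\operatorname{dist}\big(\hat{\mathbb P}(z),\mathbb P_{y|z}\big)\le\varepsilon(z)\qquad\text{for all }z\in\mathbb R^p .$$

*Proof.* Lemma 4 gives $\bar L\in\mathcal L$. For every $L\in\mathcal L$, Cauchy–Schwarz and $\ell(z^i)\le\sqrt\mu$ give

$$\big|d^\top\big(y^i+L(z-z^i)\big)-\theta_d^\top z-e_i(d)\big|=\big|(L^\top d-\theta_d)^\top(z-z^i)\big|\le h_d(z).\tag{9}$$

Let $E=\bigcup_{k\le K}\{y:d_k^\top y>c_k\}$, and define

$$S_k^\pm=\{i:\ \theta_{d_k}^\top z+e_i(d_k)\pm h_{d_k}(z)>c_k\},\qquad\lambda^\pm=\frac1N\Big|\bigcup_kS_k^\pm\Big| .$$

By (9), the fraction of the predictions $y^i+L(z-z^i)$ that lie in $E$ belongs to $[\lambda^-,\lambda^+]$, for every $L\in\mathcal L$.

Put $\rho=\varepsilon(z)-\gamma$. Lemma 5 gives $|S_k^+\setminus S_k^-|/N\le2\rho\sqrt{\lambda^-}+\rho^2$. Summing over $k$ yields $\sqrt{\lambda^+}\le\sqrt{\lambda^-}+K\rho$.

For $L=\bar L$, the fraction in question is $\mathbb P_N(E-\bar Lz)$. By Lemma 6,

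$$\sqrt{\lambda^+}-K\varepsilon(z)\le\sqrt{\lambda^-}-\gamma\sqrt K\le\sqrt{\mathbb P_{y|z}(E)}\le\sqrt{\lambda^+}+\gamma\sqrt K\le\sqrt{\lambda^-}+K\varepsilon(z).\tag{10}$$

Since $\hat{\mathbb P}(z)(E)\in[\lambda^-,\lambda^+]$, the claim follows. ∎

The set $\mathcal L$ has infinitely many constraints, and we do not claim an efficient way to select a matrix from it. Problem (2) does not need one: $K$ runs of Algorithm 1 suffice. Define the convex functions

$$\hat g^i(z):=\max_{k\le K}\big(\theta_{d_k}^\top z+e_i(d_k)+h_{d_k}(z)+f_k(z)\big).$$

**Theorem 8 (reformulation).** Work on $\mathcal E$ with informative data, and suppose $\sqrt\beta>\gamma\sqrt K$. Let $\beta'=(\sqrt\beta-\gamma\sqrt K)^2$, and let $\hat{\mathcal Z}$ be the set of $z$ with $\hat g^i(z)>0$ for at most $N\beta'$ indices. Then

$$\big\{z:\sqrt{V(z)}\le\sqrt\beta-2K\varepsilon(z)\big\}\ \subseteq\ \hat{\mathcal Z}\ \subseteq\ \{z:V(z)\le\beta\}.$$

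For $K=1$, the set $\hat{\mathcal Z}$ is given by the convex constraint

$$\theta_{d_1}^\top z+e^\star+r_{d_1}\big(1+\|z-\bar z\|_{\Gamma^{-1}}/\sqrt\mu\big)+f_1(z)\le0,\tag{11}$$

where $e^\star$ is the $(\lfloor N\beta'\rfloor+1)$-th largest residual $e_i(d_1)$.

*Proof.* Take $c_k=-f_k(z)$ in (10). Then $\lambda^+$ is the fraction of indices with $\hat g^i(z)>0$, and

$$\sqrt{\lambda^+}-K\varepsilon(z)\le\sqrt{V(z)}\le\sqrt{\lambda^+}+\gamma\sqrt K .$$

This gives both inclusions. For $K=1$, the order of the $\hat g^i(z)$ does not depend on $z$, which gives (11). ∎

The data-driven problem is therefore safe. Its optimal cost is no larger than that of a controller that knows $\bar L$ and $\mathbb P_\xi$ and uses the tighter constraint on the left.

Any number of individual chance constraints can be imposed through (11). For a joint constraint, requiring the empirical CVaR of the $\hat g^i(z)$ at level $\beta'$ to be nonpositive gives a convex subset of $\hat{\mathcal Z}$. This subset is safe, but the left inclusion need not hold for it. Safety also survives stopping Algorithm 1 early, since it uses only Lemmas 4 and 6.

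We now show that the radius is essentially unimprovable, for every design and at every risk level.

**Theorem 9 (lower bound).** Let the $z^i$ be deterministic with $G\succ0$. Let $\alpha\le1/8$ and $D_0=p+q+\log(1/\alpha)$, and let $\lambda>0$ satisfy $D_0\lambda^2\le\beta$. For any estimator $\tilde P_z(E)$ of the halfspace probabilities, there are a matrix $\bar L$ and a two-component Gaussian mixture $\mathbb P_\xi$ with the following property. With probability greater than $\alpha$, some $z$ with $\ell(z)=\lambda$ and some halfspace $E$ with $\mathbb P_{y|z}(E)\le\beta$ satisfy

$$\left|\sqrt{\tilde P_z(E)}-\sqrt{\mathbb P_{y|z}(E)}\right|>\frac{\lambda\sqrt{D_0}}{80}.$$

*Proof.* Let $k=\max(p,q)$. A volume argument gives a set $\mathcal W$ of at least $2^k$ matrices of size $q\times p$, of norm at most $1$ and at pairwise distance greater than $1/2$, all supported on the same row or the same column. Put $s^2=D_0/(9\beta)$, so that $s\lambda\le1/3$. For $W\in\mathcal W$, consider the model

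$$y=sW\Gamma^{-1/2}(z-\bar z)+\xi',\qquad\xi'\sim\beta\,\mathcal N(0,I)+(1-\beta)\,\mathcal N\big((-R^2,0,\dots,0),R^2I\big).$$

It has the form (1) once the constant term is absorbed into the disturbance. By convexity, the Kullback–Leibler divergence between the data laws of any two such models is at most $2(\beta+R^{-2})s^2$. This is less than $D_0/4$ for large $R$.

For each pair $W\ne W'$, choose unit vectors $d,v$ with $|d^\top(W-W')v|>1/2$ and with the first entry of $d$ positive. Assign to the pair the test $z=\bar z+\lambda\Gamma^{1/2}v$, $E=\{d^\top y>0\}$.

As $R\to\infty$, the probability of $E$ under $W$ tends to $\beta\,\Phi(s\lambda\,d^\top Wv)<\beta$, where $\Phi$ is the standard normal distribution function. The derivative of $\sqrt\Phi$ exceeds $0.18$ on $[-1/3,1/3]$. For large $R$, the root probabilities of each pair on its test therefore differ by more than $\lambda\sqrt{D_0}/40$.

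Let $A_W$ be the event that the estimator is within $\lambda\sqrt{D_0}/80$ of model $W$ on all tests involving $W$. These events are disjoint. Suppose that each has probability at least $1-\alpha$ under its own model, and fix $W_0$. Then some other $A_W$ has probability at most $2^{1-k}\alpha$ under $W_0$. By data processing, the divergence of $W$ from $W_0$ is at least

$$\tfrac78\log(2^{k-1}/\alpha)-\log2\ \ge\ 0.6k+\tfrac14\log(1/\alpha)\ \ge\ D_0/4 ,$$

a contradiction. ∎

For $\ell(z)\ge\sqrt\mu$, our radius is at most a constant times $\ell(z)\sqrt D$. For a preplanned experiment, $D=O(p+q\log N+\log(1/\alpha))$. In this range, the two bounds differ only by a constant and by the factor $\log N$ on $q$. We do not claim that the dependence on $K$ is optimal.

## IV. Closed-loop guarantees

Let $T=1$, so that $\bar L=[\bar A\ \bar B]$ and $z_t=(x_t,u_t)$. Throughout this section we fix informative data in $\mathcal E$. Probabilities refer to future disturbances, which are independent of the data.

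The following lemma shows that one-step errors accumulate in squares.

**Lemma 10.** Let $\zeta_0,\dots,\zeta_{H-1}$ be an adapted real sequence, and let $\tilde F_t$ be the conditional distribution function of $\zeta_t$ given the past. Suppose that deterministic distribution functions $F_t$ and predictable numbers $\varepsilon_t\ge5\gamma$ satisfy, everywhere,

$$\big|\sqrt{\tilde F_t}-\sqrt{F_t}\big|\le\varepsilon_t,\qquad\big|\sqrt{1-\tilde F_t}-\sqrt{1-F_t}\big|\le\varepsilon_t .$$

If $\zeta_t'\sim F_t$ are independent, then for every $c$,

$$\left|\sqrt{\mathbb P\{\textstyle\sum_t\zeta_t>c\}}-\sqrt{\mathbb P\{\textstyle\sum_t\zeta'_t>c\}}\right|\le5\sqrt{\log N\cdot\mathbb E\textstyle\sum_t\varepsilon_t^2}.$$

*Proof.* Comparing chords and arcs of the unit quarter circle gives

$$\big|\arcsin\sqrt{\tilde F_t}-\arcsin\sqrt{F_t}\big|\le\sigma_t:=\pi\varepsilon_t/2 .$$

The randomized probability integral transform provides uniform variables $U_t$, each independent of the past, such that $\zeta_t$ is the $U_t$-quantile of $\tilde F_t$. The angles $\vartheta_t=\arcsin\sqrt{U_t}$ are i.i.d. with density $f(\vartheta)=\sin2\vartheta$ on $(0,\pi/2)$. Define

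$$Q_t(\vartheta)=\inf\{x:\arcsin\sqrt{F_t(x)}\ge\vartheta\}\in[-\infty,\infty].$$

The $Q_t(\vartheta_t)$ are independent with laws $F_t$, and

$$Q_t(\vartheta_t-\sigma_t)\le\zeta_t\le Q_t(\vartheta_t+\sigma_t).$$

Write $\mathrm h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $\mathrm h$ bounds the difference of the root probabilities of any event. It thus suffices to bound $\mathrm h$ between the laws of $(\vartheta_t\pm\sigma_t)_t$ and $(\vartheta_t)_t$.

*One step.* For a shift by $\sigma$, split the integral at $\sigma$ and $\pi/2-2\sigma$. Each outer part is at most $5\sigma^2$. The middle part, if nonempty, is at most

$$\sigma^2\int_\sigma^{\pi/2-\sigma}\big((\sqrt f)'\big)^2\le\sigma^2\log\cot\sigma .$$

Since $\sigma_t\ge1500/\sqrt N$ and $\log N\ge14$, the total for $\sigma=\sigma_t$ is at most $\sigma_t^2\log N$. Given the earlier shifted coordinates, the law of $\vartheta_t\pm\sigma_t$ is a mixture of shifts of $f$. By convexity, its squared distance $\mathrm h_t^2$ from $f$ satisfies $\mathbb E\,\mathrm h_t^2\le\log N\cdot\mathbb E\sigma_t^2$.

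*All steps.* We use the chain rule $\mathrm h^2\le10\,\mathbb E\sum_t\mathrm h_t^2$, a form of Jayram's inequality [21], and include a short proof. Under the law of the shifted sequence, let $R_t$ be the product of the first $t$ conditional density ratios of $f$ to that law. Then

$$\mathbb E[\sqrt{R_{t+1}}\mid\text{past}]=\sqrt{R_t}\,(1-\mathrm h_t^2/2).$$

Let $\varsigma$ be the first time at which $R_t>4$, capped at $H$. Telescoping gives

$$X:=2(1-\mathbb E\sqrt{R_\varsigma})\le2\,\mathbb E\sum_t\mathrm h_t^2 .$$

Moreover $\mathbb E(\sqrt{R_\varsigma}-1)^2\le X$, because $\mathbb ER_\varsigma\le1$. Since $\sqrt R\le2(\sqrt R-1)^2$ for $R>4$,

$$\mathrm h^2=2(1-\mathbb E\sqrt{R_H})\le X+2\,\mathbb E\big[\sqrt{R_\varsigma};\,R_\varsigma>4\big]\le5X .$$

The claim follows from $10\pi^2/4<25$. ∎

For $\hat L\in\mathcal L$, define the *simulator* by drawing $x_{t+1}$ from $\hat{\mathbb P}(z_t)$. Denote its probabilities and expectations by $\hat{\mathbb P}$ and $\hat{\mathbb E}$.

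**Theorem 11 (affine policies).** For every $\hat L\in\mathcal L$, horizon $H$, initial state, causal affine state-feedback policy, and affine function $Y$ of $(x_0,\dots,x_H,u_0,\dots,u_{H-1})$,

$$\left|\sqrt{\mathbb P\{Y>0\}}-\sqrt{\hat{\mathbb P}\{Y>0\}}\right|\le5\sqrt{\log N\cdot\hat{\mathbb E}\sum_{t<H}\varepsilon(z_t)^2}.$$

*Proof.* Along any state sequence, with inputs given by the policy, put $\tilde w_t=x_{t+1}-\bar Lz_t$. The sequence is an affine function of the $\tilde w_t$. Hence $Y=c+\sum_td_t^\top\tilde w_t$ for deterministic $c$ and $d_t$.

On the plant, the terms $d_t^\top\tilde w_t$ are independent; let $F_t$ be their laws. On the simulator, Theorem 7 with the directions $\pm d_t$ shows that their conditional laws satisfy the hypothesis of Lemma 10, with $\varepsilon_t=\varepsilon(z_t)$. Closed half-lines are covered by taking limits. ∎

The right-hand side is evaluated on the simulator. No small-gain or stability condition is needed.

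Growth as $\sqrt H$ is unavoidable. For the plant $x_{t+1}=w_t$ with unit-variance Gaussian disturbances, the means $0$ and $N^{-1/2}$ cannot be reliably distinguished from $N$ samples. For $H\le N$, they change $\mathbb P\{\sum_{t=1}^Hx_t>0\}$ by order $\sqrt{H/N}$.

We finally treat a controller that re-optimizes at every step, using the indirect feedback principle of [22]. This construction needs no matrix $\hat L$.

Let $\mathcal C=\{z:a_k^\top z\le f_k,\ k\le K\}$ be a bounded polytope of state and input constraints, and put $\bar\varepsilon=\max_{z\in\mathcal C}\varepsilon(z)$. Fix a gain $\Lambda$ and write $u_t=\Lambda x_t+v_t$. Starting from $a_{k,0}=a_k$, use $KH$ runs of Algorithm 1 to compute

$$d_{k,j}=[I\ \ \Lambda^\top]\,a_{k,j},\qquad b_{k,j}=[0\ \ I]\,a_{k,j},\qquad a_{k,j+1}=\theta_{d_{k,j}} .$$

For $1\le t\le H$, consider the sum of $t$ independent uniform draws, one from each residual list $(e_i(d_{k,j}))_i$ with $j<t$. Choose $\rho_{k,t}$ so that this sum exceeds it with probability at most $\beta_{k,t}$, and set $\rho_{k,0}=0$. Let $\mathcal V$ be the polyhedron of sequences $(v_0,\dots,v_H)$ satisfying

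$$d_{k,t}^\top x_0+\sum_{s=0}^tb_{k,t-s}^\top v_s+\rho_{k,t}\le f_k\qquad(k\le K,\ 0\le t\le H).$$

At time $t$, the MPC selects a sequence in $\mathcal V$ that agrees with the values $v_0,\dots,v_{t-1}$ already applied, and applies $v_t$. The selection may optimize any cost that depends on the measured states.

**Theorem 12 (MPC).** If $\mathcal V\ne\emptyset$, the MPC is feasible at every time $t\le H$, for every disturbance realization. Moreover,

$$\sqrt{\mathbb P\{z_t\notin\mathcal C\text{ for some }t\le H\}}\le\sqrt{\textstyle\sum_{k,t}\beta_{k,t}}+5H\bar\varepsilon\sqrt{K\log N}.$$

*Proof.* The previous plan always remains admissible. This gives feasibility, and the applied sequence lies in $\mathcal V$. In particular, $z_0\in\mathcal C$.

Fix $k$ and $t\ge1$. For $s<t$, put $\zeta_s=d^\top x_{s+1}-\theta_d^\top z_s$ with $d=d_{k,t-1-s}$. Since $a_{k,j}^\top z_s=d_{k,j}^\top x_s+b_{k,j}^\top v_s$, telescoping gives

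$$a_k^\top z_t=d_{k,t}^\top x_0+\sum_{s=0}^tb_{k,t-s}^\top v_s+\sum_{s<t}\zeta_s .$$

Apply the argument leading to (10) with $K=1$ to both tails, as Lemma 5 allows. It shows that the conditional law of $\zeta_s$ and the empirical law of the $e_i(d)$ satisfy the hypothesis of Lemma 10 with radius $\varepsilon(z_s)$.

If any of $z_0,\dots,z_s$ lies outside $\mathcal C$, replace $\zeta_s$ by an independent draw from that empirical law. The modified sequence satisfies the hypothesis with $\varepsilon_s=\bar\varepsilon$.

Suppose the first exit from $\mathcal C$ occurs at time $t$ and violates constraint $k$. Then no term was replaced, and $\sum_{s<t}\zeta_s>\rho_{k,t}$. By Lemma 10, this event has probability at most

$$\big(\sqrt{\beta_{k,t}}+5\bar\varepsilon\sqrt{H\log N}\big)^2 .$$

Sum over the $KH$ pairs $(k,t)$ and apply Minkowski's inequality. ∎

## V. Example

Least squares alone does not give these guarantees, even for bounded noise. Let $y=z+\xi$, with $\xi=\pm1$ equally likely, and let half of the $z^i$ equal $1$ and half equal $-1$. We maximize $z$ subject to $\mathbb P\{y>3\}\le0.2$. The optimum is $z=2$, and every larger $z$ has violation probability at least $1/2$.

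The least-squares slope is $1+\Delta$, with $\Delta=\frac1N\sum_iz^i\xi^i$. Its predictions are $z+\xi^i+\Delta(z-z^i)$. If $\Delta<0$, all of them are strictly below $3$ at $z=2$. The sample average approximation then returns an unsafe decision, even if it enforces every sampled constraint. This happens with probability tending to $1/2$ as $N\to\infty$.

Now run Algorithm 1 on $\mathcal E$, and suppose that at least $9M$ disturbances equal $1$. By (8), the residuals of ranks $M$ and $9M$ are at most $2r$ apart, so the algorithm keeps refining while $r>0$. Its output is $\theta=1$ and $r=0$. For large $N$, with high probability, (11) then becomes exactly $z\le2$.

## VI. Conclusions

For linear systems with i.i.d. disturbances and informative data, polyhedral chance constraints can be certified with no prior bound on the dynamics, the model error or the disturbance tails. The certificate is a decision-dependent radius computed from the regressors. It is nearly minimax optimal for single halfspaces in the range described after Theorem 9, and it extends to finite-horizon closed-loop operation. Open questions include practical constants, the optimal dependence on the number of joint constraints, and efficient selection of one model for all directions.
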